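\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{On sharp convergence conditions of parallel multisplitting methods for non-Hermitian positive definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\in\C^{n\times n}$ have positive definite Hermitian part $H$. A theorem of Zhang, Luo and Zhu asserts that the multisplitting method with scalar weights converges whenever the splittings $A=M_k-N_k$ are $P$-regular and the $N_k$ are Hermitian. We show that this is false, and replace it by necessary and sufficient conditions. i) For Hermitian $N_k$ lying between two given multiples of $H$, we find the exact set of possible eigenvalues of the iteration matrix and an explicit convergence criterion. ii) The assertion becomes true for every $A$ under the added hypothesis $N_k\preceq tH$ if and only if $t\le\frac32+3(2^{1/3}+2^{-1/3})=7.6608\ldots$; for $0\preceq N_k\preceq tH$ the exact range is $t<23/2$. iii) With no upper bound on the complex matrices $N_k$, it is true for a given $A$ if and only if the extreme eigenvalues of $H^{-1}(A-A^*)/(2\ii)$ have product at least $-1/2$. This criterion extends to non-Hermitian $N_k$ with bounded skew-Hermitian parts. iv) The parallel PSS method with scalar weights converges for all splittings and parameters only when $A$ is a multiple of the identity. Suitable matrix weights, in general not diagonal, restore both of the original assertions for every $A$.
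\end{abstract}

\noindent{\bf Key words.} Parallel multisplitting method; non-Hermitian positive definite matrix; $P$-regular splitting; parallel PSS method; convergence.

\smallskip
\noindent{\bf AMS subject classifications.} 65F10, 15A42.

\section{Introduction}
Discretized convection-diffusion equations, among other problems, lead to large sparse linear systems
\begin{equation}\label{sys}
Ax=b,\qquad A\in\C^{n\times n},\quad x,b\in\C^n,
\end{equation}
in which $A$ need not be Hermitian but is \emph{positive definite}, meaning that $H=(A+A^*)/2$ is Hermitian positive definite.

A standard way of distributing the solution of \eqref{sys} over several processors is due to O'Leary and White \cite{OW}. A \emph{multisplitting} $(M_k,N_k,E_k)_{k=1}^m$ of $A$ consists of
\begin{itemize}
\item splittings $A=M_k-N_k$ with nonsingular $M_k$;
\item nonnegative diagonal weighting matrices $E_k$ whose sum is $I$.
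\end{itemize}
The weights are called \emph{scalar} if $E_k=\beta_kI$. Discarding unused splittings, we then take all $\beta_k>0$.

\begin{algorithm}\label{alg1}
Choose $x^{(0)}$. For $s=0,1,2,\ldots$, solve in parallel
\[
M_ky_k=N_kx^{(s)}+b,\qquad k=1,\ldots,m,
\]
and put $x^{(s+1)}=\sum_{k=1}^mE_ky_k$.
\end{algorithm}

The iteration matrix is $T=\sum_kE_kM_k^{-1}N_k$. A splitting $A=M-N$ is \emph{$P$-regular} if $M^*+N$ is positive definite. The classical convergence theory \cite{OW,NP,FM,CMP} covers, in particular, the cases in which
\begin{itemize}
\item $A$ is monotone and the splittings are weak regular;
\item $A$ is Hermitian positive definite, the splittings are $P$-regular and the weights are scalar.
\end{itemize}

A second parallel scheme was built in \cite{ZLZ} on the positive-definite and skew-Hermitian splitting (PSS) iteration of Bai, Golub, Lu and Yin \cite{BGLY}. Write $A=P_k+S_k$ with $S_k$ skew-Hermitian, and let $\alpha_k>0$.

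\begin{algorithm}[Parallel PSS method]\label{alg2}
Choose $x^{(0)}$. For $s=0,1,2,\ldots$, solve in parallel, for $k=1,\ldots,m$,
\[
(\alpha_kI+P_k)z_k=(\alpha_kI-S_k)x^{(s)}+b,\qquad
(\alpha_kI+S_k)y_k=(\alpha_kI-P_k)z_k+b,
\]
and put $x^{(s+1)}=\sum_{k=1}^mE_ky_k$.
\end{algorithm}

The \emph{relaxed} version of either algorithm uses $x^{(s+1)}=\omega\sum_kE_ky_k+(1-\omega)x^{(s)}$ with $\omega>0$.

For non-Hermitian positive definite $A$, sufficient conditions for the convergence of multisplittings were given by Hadjidimos and Yeyios \cite{HY} and Wang \cite{W}. Wang, Meng and Yong \cite{WMY} studied variants in which the weights are optimized during the iteration. Zhang and Benzi \cite{ZB} proved that a single $P$-regular splitting with Hermitian $N$ is convergent. The work closest to ours is that of Zhang, Luo and Zhu \cite{ZLZ}. Their Theorems 3.1 and 3.4 treat splittings that all contract one common norm. Their principal result, Theorem 3.16, is meant to replace such hypotheses by one that is easy to check:
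\begin{itemize}
\item[(Z)] \emph{if $A$ is positive definite, the weights are scalar, and the splittings are $P$-regular with Hermitian $N_k$, then Algorithm \ref{alg1} converges.}
\end{itemize}
Their Corollary 3.17 is the case of positive semidefinite $N_k$, and their Theorem 4.2 asserts that Algorithm \ref{alg2} always converges with scalar weights.

These three statements are false; for the first two, a real $2\times2$ example suffices. Some further hypothesis is therefore unavoidable, and our aim is to determine exactly how much is needed. Let $\kappa_1\le\cdots\le\kappa_n$ be the eigenvalues of $H^{-1}(A-A^*)/(2\ii)$. For scalar weights and complex splittings we prove the following.
\begin{itemize}
\item If the $N_k$ are Hermitian and $cH\preceq H+N_k\preceq CH$, where $0<c\le C$, then the possible eigenvalues of $T$ are exactly those of single splittings together with $n$ explicit regions bounded by circular arcs or segments (Theorem \ref{spectrum}). For $c>1/2$, convergence of all these multisplittings is equivalent to a finite list of scalar inequalities (Theorem \ref{criterion}).
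\item Statement (Z) holds for every $A$ under the added hypothesis $N_k\preceq tH$ if and only if $t\le\frac32+3(2^{1/3}+2^{-1/3})$. For $0\preceq N_k\preceq tH$ the exact range is $t<23/2$ (Corollary \ref{constants}). These bounds do not involve $n$, $m$, the weights or the skew-Hermitian part of $A$.
\item Statement (Z) holds for a given $A$, with no upper bound on $N_k$, if and only if $\kappa_1\kappa_n\ge-1/2$ (Corollary \ref{product}). This is a case of Theorem \ref{unbounded}, which allows non-Hermitian $N_k$ with bounded skew-Hermitian parts and gives the exact range of $\omega$ for that class.
\item For $m\ge2$, Algorithm \ref{alg2} converges for all $S_k$ and $\alpha_k$ if and only if $A$ is a multiple of $I$ (Theorem \ref{pss}).
\end{itemize}
We also show that both algorithms converge under the hypotheses of \cite{ZLZ} once the scalar weights are replaced by suitable matrices, which need not be diagonal (Theorems \ref{weights} and \ref{pssweights}).

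In place of a common norm, we look at how the $m$ local corrections of an eigenvector of $T$ deviate from their mean. Related convexity arguments occur in the theory of matrices with positive definite Hermitian part \cite{Ma}, and regions bounded by circular arcs are familiar from bounds for composite materials \cite{Mi}. The quantity $\max_j|\kappa_j|$ also governs Spillane's estimates for preconditioned GMRES \cite{Sp}.

Section 2 fixes notation and collects three lemmas. Section 3 deals with Algorithm \ref{alg1} and its relaxed version, and Section 4 with Algorithm \ref{alg2}. Section 5 concludes.

\section{Notation and preliminaries}
For a square matrix $X$ we write $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2\ii)$, so that $H=\re A$. The symbols $\succ$ and $\succeq$ denote the strict and non-strict orders of Hermitian matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $u_1,\ldots,u_n$ are the coordinate vectors. An algorithm \emph{converges} if it does so for every $x^{(0)}$, that is, if its iteration matrix has spectral radius $\rho<1$.

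Since $\re(M^*+N)=2\re M-H$, a splitting is $P$-regular if and only if $\re M\succ H/2$. We recall two known results for comparison; the proofs below do not use them.

\begin{theorem}[see \cite{OW,CMP}]\label{thmOW}
If $A\succ0$, the splittings are $P$-regular and the weights are scalar, then Algorithm \ref{alg1} converges.
\end{theorem}

\begin{theorem}[see \cite{ZB}]\label{thmZB}
If $A$ is positive definite and $A=M-N$ is $P$-regular with $N$ Hermitian, then $\rho(M^{-1}N)<1$.
\end{theorem}

\begin{lemma}\label{normal}
If $A$ is positive definite, there is a nonsingular $X$ such that
\begin{equation}\label{nf}
X^*AX=I+\ii K,\qquad K=\diag(\kappa_1,\ldots,\kappa_n).
\end{equation}
For scalar weights, replacing $A,M_k,N_k$ by $X^*AX,X^*M_kX,X^*N_kX$ replaces $T$ by $X^{-1}TX$.
\end{lemma}

\begin{proof}
Take $X=H^{-1/2}U$, where the unitary matrix $U$ diagonalizes $H^{-1/2}(\im A)H^{-1/2}$. The second statement is immediate.
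\end{proof}

All conditions imposed below on multisplittings with scalar weights are invariant under this congruence. In the corresponding proofs we therefore assume $A=I+\ii K$. For scalar weights put
\[
B=\sum_{k=1}^m\beta_kM_k^{-1}A .
\]
Then $T=I-B$, and the relaxed iteration matrix is $I-\omega B$.

\begin{lemma}\label{basic}
Let $A$ be positive definite and $\re M_k\succ0$ for all $k$. For $x\in\C^n$ and $d_k=M_k^{-1}Ax$,
\begin{equation}\label{ident}
(Bx)^*Ax=\sum_k\beta_kd_k^*M_kd_k.
\end{equation}
The matrix $B$ is nonsingular, and the relaxed Algorithm \ref{alg1} converges if and only if $\re\nu>\omega/2$ for every eigenvalue $\nu$ of $B^{-1}$.
\end{lemma}

\begin{proof}
Identity \eqref{ident} follows from $Bx=\sum_k\beta_kd_k$ and $Ax=M_kd_k$. Its right side has positive real part when $x\ne0$, so $Bx\ne0$. Finally, $|1-\omega/\nu|<1$ means $|\nu-\omega|<|\nu|$, that is, $\re\nu>\omega/2$.
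\end{proof}

The next lemma is a standard structured mapping result; compare \cite{MMT}.

\begin{lemma}\label{map}
Let $d,z\in\C^n$, $d\ne0$, and $c\le C$.

{\rm(i)} If $d^*z$ is real and $d^*z>c\|d\|^2$, then $Gd=z$ for some Hermitian $G\succ cI$.

{\rm(ii)} There is a Hermitian $G$ with $cI\preceq G\preceq CI$ and $Gd=z$ if and only if
\begin{equation}\label{mapcond}
\im d^*z=0,\qquad \|z\|^2-(c+C)\re d^*z+cC\|d\|^2\le0 .
\end{equation}
\end{lemma}

\begin{proof}
(i) Put $r=z-cd$ and $G=cI+rr^*/(d^*r)+(I-dd^*/\|d\|^2)$. Then $Gd=z$. The last two terms are positive semidefinite, and they have no common null vector because $d^*r>0$.

(ii) Put $r=z-\frac12(c+C)d$. Condition \eqref{mapcond} says that $d^*r$ is real and $\|r\|\le\frac12(C-c)\|d\|$, which is clearly necessary. Suppose it holds. If $r=0$, take $G=\frac12(c+C)I$. Otherwise $d/\|d\|$ and $r/\|r\|$ are unit vectors with real inner product, so the first is mapped to the second by a matrix $U$ that is the identity or a Householder reflection. Take $G=\frac12(c+C)I+(\|r\|/\|d\|)U$.
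\end{proof}

\section{Convergence of stationary multisplitting method}
The weights in this section are scalar, except in Theorem \ref{weights}. We begin by showing that Theorem \ref{thmZB} does not extend to multisplittings.

\begin{example}\label{ex}
For $t\ge0$ let
\[
A=\begin{bmatrix}1&3\\-3&1\end{bmatrix},\quad
N_1=\begin{bmatrix}0&0\\0&t\end{bmatrix},\quad
N_2=\begin{bmatrix}t&0\\0&0\end{bmatrix},\quad \beta_1=\beta_2=\tfrac12 .
\]
Here $H=I$ and $N_k\succeq0$, so both splittings are $P$-regular. We have
\[
M_1^{-1}N_1=\frac{t}{10+t}\begin{bmatrix}0&-3\\0&1\end{bmatrix},\quad
M_2^{-1}N_2=\frac{t}{10+t}\begin{bmatrix}1&0\\3&0\end{bmatrix},\quad
T=\frac{t}{2(10+t)}\begin{bmatrix}1&-3\\3&1\end{bmatrix}.
\]
For $t=30$ this gives $\rho(T)=3\sqrt{10}/8>1$, contrary to \cite[Theorem 3.16 and Corollary 3.17]{ZLZ}.
\end{example}

\begin{remark}
The proof in \cite{ZLZ} breaks down at the diagonal scaling claimed in its Lemma 3.12. For $t=30$, the block comparison matrix to which that lemma is applied is permutation similar to
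$\left[\begin{smallmatrix}1&0\\-15&16\end{smallmatrix}\right]\oplus\left[\begin{smallmatrix}16&-15\\0&1\end{smallmatrix}\right]$.
The lemma would give one matrix $D=\diag(a_1,a_2)\succ0$ with $DY+Y^*D\succ0$ for both summands $Y$. This requires $64a_1>225a_2$ and $64a_2>225a_1$, which is impossible.
\end{remark}

We now determine which eigenvalues can occur.

\begin{definition}
Let $A$ be positive definite and $0<c\le C$. The class $\mathcal H(c,C)$ consists of all multisplittings of $A$, with any $m$ and any scalar weights, such that
\[
N_k=N_k^*,\qquad cH\preceq H+N_k\preceq CH,\qquad k=1,\ldots,m .
\]
Let $\Sigma$ be the set of all eigenvalues of their iteration matrices $T$, and $\Sigma_1$ the subset obtained with $m=1$. For $w\in\C$ put
\[
F(w)=(c+C)\re w-|w|^2-cC=(\re w-c)(C-\re w)-(\im w)^2 .
\]
For each $l$ with $\kappa_l\ne0$ put
\[
L_l=\kappa_l+\frac{cC}{\kappa_l},\qquad
\Lambda_l=\{w\in\C:\ \kappa_l\im w\ge0,\ F(w)\ge L_l\im w\},
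\]
and let $\Lambda$ be the union of the interval $[c,C]$ and all the sets $\Lambda_l$.
\end{definition}

Each $\Lambda_l$ is a circular segment with chord $[c,C]$; in particular it is convex. On $\Lambda$ we have $F\ge0$, and hence $c\le\re w\le C$.

\begin{theorem}\label{spectrum}
Let $A$ be positive definite and $0<c\le C$. Then
\begin{equation}\label{Sigma}
\Sigma=\Sigma_1\cup\Bigl\{\frac{w-1}{w+\ii\kappa_j}:\ w\in\Lambda,\ 1\le j\le n\Bigr\},
\end{equation}
and every point of $\Sigma$ is attained with $m\le2$. Moreover, $\lambda\in\Sigma_1$ if and only if $\lambda\ne1$ and the convex hull of the points
\begin{equation}\label{wj}
\pi_j=(F(w_j),\im w_j),\qquad w_j=\frac{1+\ii\lambda\kappa_j}{1-\lambda},\qquad j=1,\ldots,n,
\end{equation}
meets the ray $\mathcal R=\{(p,0):p\ge0\}$.
\end{theorem}

\begin{proof}
Write $M_k=G_k+\ii K$ with $cI\preceq G_k\preceq CI$. By Lemma \ref{basic}, $1\notin\Sigma$. For $\lambda\ne1$ put $\nu=1/(1-\lambda)$ and $W=\diag(w_1,\ldots,w_n)$. Then
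\[
W=\nu A-\ii K,\qquad \lambda=\frac{w_j-1}{w_j+\ii\kappa_j}\quad(1\le j\le n).
\]

1) For $m=1$, the equation $Tx=\lambda x$ is equivalent to $M_1x=\nu Ax$, that is, to $G_1x=Wx$. By Lemma \ref{map}(ii), a suitable $G_1$ exists for a given unit vector $x$ if and only if $\sum_j|x_j|^2\pi_j\in\mathcal R$. This proves the description of $\Sigma_1$.

2) Let $m$ be arbitrary, $Tx=\lambda x$ and $\|x\|=1$. Put $d_k=\nu M_k^{-1}Ax$ and $e_k=d_k-x$. Then $d_k\neq0$,
\[
\sum_k\beta_ke_k=0,\qquad G_kd_k=Wx-\ii Ke_k .
\]
Apply \eqref{mapcond} to each pair $(d_k,G_kd_k)$ and average with the weights $\beta_k$. The terms linear in $e_k$ cancel. With $(p,q)=\sum_j|x_j|^2\pi_j$ and $\eta_r=\sum_k\beta_k|u_r^*e_k|^2$, we obtain
\begin{equation}\label{moments}
q=\sum_r\eta_r\kappa_r,\qquad p\ge\sum_r\eta_r(\kappa_r^2+cC).
\end{equation}
Suppose that $\lambda\notin\Sigma_1$. Since $p\ge0$, part 1) shows that $q\ne0$. Among the indices $r$ with $\kappa_rq>0$, which exist by \eqref{moments}, let $l$ minimize $|L_r|$. Then
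\[
p\ge\sum_{r:\,\kappa_rq>0}\eta_r|\kappa_r||L_r|\ge|L_l||q|=L_lq .
\]
As $(p,q)$ is a convex combination of the $\pi_j$, some $j$ satisfies $F(w_j)\ge L_l\im w_j$.

If $\kappa_l\im w_j\le0$, the segment from $(p,q)$ to $\pi_j$ meets the horizontal axis. This segment lies in the half-plane $\{(p',q'):p'\ge L_lq'\}$, so it meets $\mathcal R$, which contradicts $\lambda\notin\Sigma_1$. Hence $w_j\in\Lambda_l$, and $\lambda$ belongs to the right side of \eqref{Sigma}.

3) Conversely, fix $w\in\Lambda$ and $j$. As $Au_j=(1+\ii\kappa_j)u_j$, it suffices to find a multisplitting in $\mathcal H(c,C)$ with $m\le2$ and
\begin{equation}\label{goal}
\sum_k\beta_kM_k^{-1}u_j=\frac{u_j}{w+\ii\kappa_j}.
\end{equation}
If $w$ is real, take $m=1$ and $G_1=wI$. Otherwise $w\in\Lambda_l$ for some $l$, with $\kappa_l\im w>0$.

Suppose that $l\ne j$. Put $\tau=(\im w/\kappa_l)^{1/2}$ and
\[
d_\pm=u_j\pm\tau u_l,\qquad z_\pm=wu_j\mp\ii\kappa_l\tau u_l .
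\]
Then $d_\pm^*z_\pm=\re w$, and the left side of the inequality in \eqref{mapcond} equals $L_l\im w-F(w)\le0$. So there are $G_\pm$ between $cI$ and $CI$ with $G_\pm d_\pm=z_\pm$. Since $(G_\pm+\ii K)d_\pm=(w+\ii\kappa_j)u_j$ and $\frac12(d_++d_-)=u_j$, equal weights give \eqref{goal}.

Suppose that $l=j$, and put $\kappa=\kappa_j$ and $\zeta=1/(w+\ii\kappa)$. Direct calculation gives
\begin{align*}
|\zeta|^2\kappa\im w&=-\kappa\im\zeta-\kappa^2|\zeta|^2,\\
|\zeta|^2\bigl(F(w)-L_j\im w\bigr)&=(c+C)\re\zeta+(L_j-2\kappa)\im\zeta-1=:h(\zeta).
\end{align*}
By the first identity, $\zeta$ lies inside the circle $\{0\}\cup\{1/(g+\ii\kappa):g\in\R\}$. Take the chord through $\zeta$ on which the affine function $h$ is constant. On this chord $h\ge0$, whereas $h(0)=-1$. Its endpoints are therefore of the form $1/(g_k+\ii\kappa)$, $k=1,2$, and the second identity, applied to $g_k$, gives $F(g_k)\ge0$. Thus $g_k\in[c,C]$. Writing $\zeta$ as a convex combination of the two endpoints and taking $G_k=g_kI$, we get \eqref{goal}.
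\end{proof}

If $\lambda\in\Sigma_1$ has the unit eigenvector $x$, then $x^*N_1x=\lambda x^*M_1x$, and so
\begin{equation}\label{single}
\lambda=\frac{g-1}{g+\ii\kappa}\qquad\text{with } g=x^*G_1x\in[c,C],\quad \kappa=x^*Kx\in\R .
\end{equation}
Together with Theorem \ref{spectrum}, this yields a criterion in closed form. It covers the unrelaxed method whenever $c>1/2$, which is the $P$-regular range.

\begin{theorem}\label{criterion}
Let $A$ be positive definite, $0<c\le C$ and $0<\omega<2\min\{1,c\}$. Put $p_j=\omega/2-(1-\omega/2)\kappa_j^2$. The relaxed Algorithm \ref{alg1} converges for every multisplitting in $\mathcal H(c,C)$ if and only if
\begin{equation}\label{crit}
|\kappa_j|(c+C-2p_j)-2\sqrt{(1+\kappa_j^2)(c-p_j)(C-p_j)}<|\kappa_l|+\frac{cC}{|\kappa_l|}
\end{equation}
for all $j,l$ with $\kappa_j\kappa_l<0$.
\end{theorem}

\begin{proof}
By Lemma \ref{basic}, we must decide whether $\nu=1/(1-\lambda)$ satisfies $\re\nu>\omega/2$ for all $\lambda\in\Sigma$. On $\Sigma_1$ it does, because \eqref{single} gives $\re\nu=(g+\kappa^2)/(1+\kappa^2)\ge\min\{1,c\}$.

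For $\lambda=(w-1)/(w+\ii\kappa_j)$ we have $\nu=(w+\ii\kappa_j)/(1+\ii\kappa_j)$, so $\re\nu\le\omega/2$ is equivalent to
\begin{equation}\label{half}
\re w+\kappa_j\im w\le p_j .
\end{equation}
Since $p_j<c\le\re w$, a point $w\in\Lambda$ satisfying \eqref{half} has $\kappa_j\im w<0$. It therefore lies in some $\Lambda_l$ with $\kappa_j\kappa_l<0$.

Fix such $j$ and $l$. The convex set $\Lambda_l$ contains $c$, which violates \eqref{half}. Hence it meets the half-plane \eqref{half} if and only if it meets the boundary line. The points of this line with $\kappa_l\im w\ge0$ are $w=p_j+|\kappa_j|y+\ii y\sgn\kappa_l$ with $y\ge0$, and for them
\[
F(w)-L_l\im w=-(1+\kappa_j^2)y^2+\bigl(|\kappa_j|(c+C-2p_j)-|L_l|\bigr)y-(c-p_j)(C-p_j).
\]
The leading and constant coefficients are negative. So this quadratic is negative for all $y\ge0$ exactly when \eqref{crit} holds.
\end{proof}

Next we ask for conditions that are valid for every positive definite matrix. Put
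\begin{align*}
\Lambda_*&=\{w\in\C:\ F(w)\ge2\sqrt{cC}\,|\im w|\},\\
\phi_{c,C}(y)&=(y^2+1-2c)(y^2+1-2C)+4y^2+8\sqrt{cC}\,y .
\end{align*}

\begin{theorem}\label{universal}
Let $0<c\le C$. The largest value of $\rho(T)$, over all positive definite $A$ of all orders and all multisplittings in $\mathcal H(c,C)$, is
\[
\rho_*(c,C)=\max_{w\in\Lambda_*}\frac{|w-1|}{\re w}.
\]
It is attained with $n=2$ and $m\le2$. If $c>1/2$, then $\rho_*(c,C)<1$ if and only if $\phi_{c,C}(y)>0$ for all $y>0$.
\end{theorem}

\begin{proof}
The set $\Lambda_*$ is compact, convex and symmetric about the real axis, and $\re w\ge c$ on it. Since $|L_l|\ge2\sqrt{cC}$, we have $\Lambda\subseteq\Lambda_*$ for every $A$. Now $|w+\ii\kappa|\ge\re w$ for real $\kappa$, so \eqref{Sigma} and \eqref{single} give $\rho(T)\le\rho_*$.

Conversely, let $w\in\Lambda_*$ be a maximizer with $\im w\ge0$, and take $A=\diag(1-\ii\im w,\,1+\ii\sqrt{cC})$. Then $w\in\Lambda$, and Theorem \ref{spectrum} shows that $(w-1)/\re w\in\Sigma$.

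The inequality $|w-1|\ge\re w$ is equivalent to $2\re w\le1+(\im w)^2$. If $c>1/2$, it fails at $c\in\Lambda_*$. By convexity and symmetry, it then holds somewhere in $\Lambda_*$ if and only if $\Lambda_*$ contains a point $w=(1+y^2)/2+\ii y$ with $y>0$. At such a point, $4\bigl(2\sqrt{cC}\,y-F(w)\bigr)=\phi_{c,C}(y)$.
\end{proof}

We can now give the sharp forms of \cite[Theorem 3.16 and Corollary 3.17]{ZLZ} that place no restriction on $A$.

\begin{corollary}\label{constants}
Let $t\ge0$, and consider all positive definite $A$ and all scalar weights.

{\rm(i)} Algorithm \ref{alg1} converges whenever the splittings are $P$-regular with Hermitian $N_k\preceq tH$ if and only if
\[
t\le\tfrac32+3\bigl(2^{1/3}+2^{-1/3}\bigr)=7.6608\ldots .
\]

{\rm(ii)} It converges whenever $0\preceq N_k\preceq tH$ if and only if $t<23/2$.
\end{corollary}

\begin{proof}
Put $C=1+t$.

(i) The multisplittings in question form the union of the classes $\mathcal H(c,C)$ with $1/2<c\le1$. By Theorem \ref{universal}, we need $\phi_{c,C}>0$ on $(0,\infty)$ for all these $c$. By continuity this implies $\phi_{1/2,C}\ge0$ on $(0,\infty)$. The converse also holds: if $y^2\ge2C-1$, then $\phi_{c,C}(y)$ is evidently positive, and if $0<y^2<2C-1$, it is strictly increasing in $c$. Now
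\[
\phi_{1/2,C}(y)=y\bigl(y^3-vy+4\sqrt{2C}\bigr),\qquad v=2C-5 .
\]
For $v>0$ the cubic factor is smallest on $(0,\infty)$ at $y=\sqrt{v/3}$, and for $v\le0$ it is positive there. It follows that it is nonnegative on $(0,\infty)$ if and only if $v^3\le216C=108v+540$. The polynomial $v^3-108v-540$ has local maximum $-108$, so it has only one real root. Substitution shows that this root is $6(2^{1/3}+2^{-1/3})$. Since $t=(v+3)/2$, the claim follows.

(ii) Here the class is $\mathcal H(1,C)$. We have
\[
\phi_{1,25/2}(y)=(y-2\sqrt2)^2(y^2+4\sqrt2\,y+3).
\]
So convergence fails for $C=25/2$, and hence for every larger $C$. Let $1\le C<25/2$. If $0<y<1$, every term in the definition of $\phi_{1,C}(y)$ is positive. If $y\ge1$, then $\phi_{1,C}(y)$ is a concave function of $\sqrt C$ that is positive at $C=1$ and nonnegative at $C=25/2$. It is therefore positive in between.
\end{proof}

\begin{remark}\label{extremal}
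The value $t=23/2$ can be checked by hand. Take equal weights and
\[
A=\diag\Bigl(1-2\sqrt2\,\ii,\ 1+\frac{5\ii}{\sqrt2}\Bigr),\qquad
N_{1,2}=\begin{bmatrix}15/2&\pm\sqrt{30}\\ \pm\sqrt{30}&4\end{bmatrix}.
\]
Each $N_k$ has eigenvalues $0$ and $23/2$. The matrix $T$ is diagonal, and its first entry $(7+4\sqrt2\,\ii)/9$ has modulus one.

Corollary \ref{constants} also covers cases that the common-norm results \cite[Theorems 3.1 and 3.4]{ZLZ} do not. In Example \ref{ex} we have $H=I$ and $A^*A=10I$, so each of their hypotheses forces $\|M_k^{-1}N_k\|<1$. For $t=10$ this norm is $\sqrt{10}/2$, while part (ii) applies.
\end{remark}

We turn to the relaxed method without an upper bound on $N_k$. At the same time we drop the assumption that $N_k$ is Hermitian. For $c>0$ and $\delta\ge0$, let $\mathcal N(c,\delta)$ be the class of all multisplittings of $A$ with scalar weights such that
\[
\re M_k\succ cH,\qquad -\delta H\preceq\im N_k\preceq\delta H,\qquad k=1,\ldots,m .
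\]

\begin{theorem}\label{unbounded}
Let $A$ be positive definite, $c>0$, $\delta\ge0$ and $\omega>0$. The relaxed Algorithm \ref{alg1} converges for every multisplitting in $\mathcal N(c,\delta)$ if and only if both of the following hold:

{\rm(i)} $c+\kappa\kappa'\ge\delta|\kappa|$ for all $\kappa,\kappa'\in[\kappa_1,\kappa_n]$;

{\rm(ii)} $c+\kappa^2-\delta|\kappa|\ge\frac{\omega}{2}(1+\kappa^2)$ for all $\kappa\in[\kappa_1,\kappa_n]$.

\noindent If {\rm(i)} fails, then for every $m\ge2$ and all prescribed positive weights, some multisplitting in $\mathcal N(c,\delta)$ makes the method diverge for every $\omega>0$.
\end{theorem}

\begin{proof}
1) Assume (i) and (ii). Let $Bx=\mu x$ with $\|x\|=1$, and put $\kappa=x^*Kx\in[\kappa_1,\kappa_n]$. Then
\[
\re\bigl((1-\ii\kappa)M_k\bigr)=\re M_k+\kappa(K+\im N_k)\succ Z:=(c-\delta|\kappa|)I+\kappa K ,
\]
and $Z\succeq0$ by (i). Multiply \eqref{ident} by $1-\ii\kappa$ and take real parts. Since $d\mapsto d^*Zd$ is convex and $\sum_k\beta_kd_k=\mu x$,
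\[
(1+\kappa^2)\re\mu>\sum_k\beta_kd_k^*Zd_k\ge|\mu|^2x^*Zx=|\mu|^2(c+\kappa^2-\delta|\kappa|).
\]
By (ii), $\re(1/\mu)>\omega/2$, and Lemma \ref{basic} gives convergence.

2) Let $\kappa\in[\kappa_1,\kappa_n]$ and $g>c$. Choose a unit vector $x$ with $x^*Kx=\kappa$, and put
\[
\sigma=\delta\sgn\kappa,\qquad \nu=\frac{g+\ii(\kappa-\sigma)}{1+\ii\kappa},\qquad z=\nu Ax-\ii(K-\sigma I)x .
\]
Then $x^*z=g$, so Lemma \ref{map}(i) gives $G\succ cI$ with $Gx=z$. The single splitting with $M=G+\ii(K-\sigma I)$ belongs to $\mathcal N(c,\delta)$ and satisfies $Mx=\nu Ax$. Moreover,
\[
\re\nu=\frac{g+\kappa^2-\delta|\kappa|}{1+\kappa^2}.
\]
If (ii) fails at $\kappa$, then $\re\nu<\omega/2$ for $g$ close to $c$, and the method diverges.

3) Suppose that (i) fails. The function $c+\kappa\kappa'-\delta|\kappa|$ is concave in each variable separately, so it is negative at some point $(\kappa_j,\kappa_l)$ with $j,l\in\{1,n\}$. If $j=l$, part 2) gives a splitting with $\re\nu<0$, and we use it $m$ times.

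Let $j\ne l$. Put $\sigma=\delta\sgn\kappa_j$ and choose $g>c$ with $g+\kappa_j(\kappa_l-\sigma)<0$. For $\tau\in\C$ define
\[
a(\tau)=g+\ii(\kappa_j-\sigma)+\bigl(g+\ii(\kappa_l-\sigma)\bigr)|\tau|^2,\qquad
d(\tau)=\frac{u_j+\tau u_l}{a(\tau)} .
\]
For $d=d(\tau)$ and $z=u_j-\ii(K-\sigma I)d$ we have
\[
d^*z=\frac{a(\tau)-\ii\im a(\tau)}{|a(\tau)|^2}=g\|d\|^2 .
\]
By Lemma \ref{map}(i), there is $M(\tau)=G(\tau)+\ii(K-\sigma I)$ with $G(\tau)\succ cI$ and $M(\tau)^{-1}u_j=d(\tau)$.

By the choice of $g$, there is $R>0$ such that $a(\tau)/(1+\ii\kappa_j)$ has negative real part for $|\tau|\ge R$. The same is then true of its reciprocal. The map $\tau\mapsto\tau/a(\tau)$ is continuous, commutes with rotations and tends to $0$ at infinity. Its values on $\{|\tau|\ge R\}$ therefore cover a punctured neighbourhood of $0$. As $m\ge2$, this neighbourhood contains numbers $q_1,\ldots,q_m$ with $\sum_k\beta_kq_k=0$. Choose $|\tau_k|\ge R$ with $\tau_k/a(\tau_k)=q_k$, and put $M_k=M(\tau_k)$. Then
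\[
Bu_j=\mu u_j,\qquad \mu=\sum_k\beta_k\frac{1+\ii\kappa_j}{a(\tau_k)},\qquad\re\mu<0 .
\]
Thus $|1-\omega\mu|>1$ for every $\omega>0$.
\end{proof}

For Hermitian $A$, $c=1/2$ and $\omega=1$, conditions (i) and (ii) hold for every $\delta$. So Theorem \ref{unbounded} contains Theorem \ref{thmOW}, which (Z) covers only for Hermitian $N_k$. Taking $\delta=0$ identifies the matrices for which the statements of \cite{ZLZ} are true as they stand.

\begin{corollary}\label{product}
Let $A$ be positive definite, and consider all scalar weights.

{\rm(i)} Algorithm \ref{alg1} converges for all $P$-regular splittings with Hermitian $N_k$ if and only if $\kappa_1\kappa_n\ge-1/2$.

{\rm(ii)} It converges for all splittings with $N_k\succeq0$ if and only if $\kappa_1\kappa_n\ge-1$. In that case the relaxed version converges for all $0<\omega<2$.
\end{corollary}

\begin{proof}
For $\delta=0$, condition (i) of Theorem \ref{unbounded} reads $\kappa_1\kappa_n\ge-c$. With $c=1/2$ and $\omega=1$, condition (ii) always holds, which proves the first statement.

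The case $c=1$ shows that $\kappa_1\kappa_n\ge-1$ is necessary in the second statement. Assume this inequality. Theorem \ref{unbounded} with $c=1$ and $\omega=2$ gives $\re\nu>1$ for all eigenvalues $\nu$ of $B^{-1}$ when all $N_k\succ0$. For $N_k\succeq0$ the matrix $B$ is still nonsingular by Lemma \ref{basic}, so $\re\nu\ge1$ by continuity. Now apply Lemma \ref{basic} again.
\end{proof}

\begin{remark}\label{real}
All sufficient conditions above apply to real systems, but the necessity statements allow complex splittings. The constants nevertheless cannot be improved for real systems with real splittings. Indeed, replace each matrix $X_1+\ii X_2$, with $X_1,X_2$ real, by $\left[\begin{smallmatrix}X_1&-X_2\\X_2&X_1\end{smallmatrix}\right]$. This preserves products, adjoints, definiteness and spectral radii, so Corollary \ref{constants} remains sharp for real matrices of order four. For real $A$ one has $\kappa_1=-\kappa_n$, and the conditions of Corollary \ref{product} become $\kappa_n\le1/\sqrt2$ and $\kappa_n\le1$. The same substitution, applied to $\diag(1-\ii\kappa,1+\ii\kappa)$, shows that these two bounds are sharp as well.
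\end{remark}

Finally, no extra hypothesis on $A$ or $N_k$ is needed if the weights may be adapted to the splittings. We use the elementary weighted least-squares inequality: if $Q_k\succeq0$, $Q=\sum_kQ_k\succ0$ and $y=Q^{-1}\sum_kQ_ky_k$, then
\begin{equation}\label{ls}
\sum_ky_k^*Q_ky_k-y^*Qy=\sum_k(y_k-y)^*Q_k(y_k-y)\ge0 .
\end{equation}
The weights $E_k=Q^{-1}Q_k$ sum to $I$. In general they are not diagonal, and they cost one solve with $Q$ per step.

\begin{theorem}\label{weights}
Let $A$ be positive definite, and let the splittings $A=M_k-N_k$ be $P$-regular with Hermitian $N_k$. Then there are Hermitian $Q_k$ with
\[
-Q_k\preceq N_k\preceq Q_k\prec H+N_k,\qquad Q=\sum_kQ_k\succ0 .
\]
For any such choice, Algorithm \ref{alg1} with $E_k=Q^{-1}Q_k$ converges.
\end{theorem}

\begin{proof}
Since $H+2N_k\succ0$, we may take $Q_k=N_k+\theta H$ with $\theta<1$ close to $1$. For any admissible choice, $Q_k\succeq0$. Let $x\ne0$ and $y_k=M_k^{-1}N_kx$. Expanding
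\[
(x-y_k)^*(Q_k+N_k)(x-y_k)+(x+y_k)^*(Q_k-N_k)(x+y_k)\ge0
\]
gives
\[
2y_k^*(H+N_k)y_k=2\re y_k^*N_kx\le x^*Q_kx+y_k^*Q_ky_k .
\]
Hence $y_k^*Q_ky_k\le x^*Q_kx$, strictly if $y_k\ne0$. If some $y_k\ne0$, then \eqref{ls} yields $(Tx)^*Q(Tx)<x^*Qx$. Otherwise $Tx=0$ and the same inequality is trivial. Thus $\rho(T)<1$.
\end{proof}

If the $N_k$ are nonnegative diagonal matrices with nonsingular sum, as in Example \ref{ex} with $t>0$, one can take $Q_k=N_k$. The weights are then nonnegative and diagonal.

\section{Convergence of parallel PSS method}
The iteration matrix of Algorithm \ref{alg2} is $\mathcal M=\sum_kE_kT_k$, where
\[
T_k=(\alpha_kI+S_k)^{-1}V_k(\alpha_kI-S_k),\qquad V_k=(\alpha_kI+P_k)^{-1}(\alpha_kI-P_k).
\]
Since $\re P_k=H\succ0$, we have $\|V_k\|<1$. The estimate behind the PSS method \cite{BGLY} is
\begin{equation}\label{pssnorm}
\|(\alpha_kI+S_k)T_kx\|\le\|V_k\|\,\|(\alpha_kI-S_k)x\|=\|V_k\|\,\|(\alpha_kI+S_k)x\| .
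\end{equation}
This is a contraction in a norm that depends on $k$, whereas the proof of \cite[Theorem 4.2]{ZLZ} uses it as a contraction in the Euclidean norm. The conclusion of that theorem holds only in the trivial case.

\begin{theorem}\label{pss}
Let $A$ be positive definite, and fix $m\ge2$ and positive scalar weights. Algorithm \ref{alg2} converges for all skew-Hermitian $S_k$ and all $\alpha_k>0$ if and only if $A$ is a scalar multiple of $I$. For any other $A$, there are nonsingular $S_k$ and a common parameter $\alpha_k=\alpha>0$ such that the relaxed method diverges for every $\omega>0$.
\end{theorem}

\begin{proof}
If $A$ is a multiple of $I$, then $P_k$ commutes with $S_k$. So $T_k$ is the product of $V_k$ and a unitary matrix, and $\|\mathcal M\|<1$.

Otherwise, choose a unit vector $u$ that is not an eigenvector of $A^*$. Put
\[
S_0=\ii(I-uu^*),\qquad h^*=u^*(A-S_0)^{-1},\qquad f^*=h^*A .
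\]
From $(A-S_0)u=Au$ we get $f^*u=1$. If $f=u$, then $h^*S_0=0$, so $h$ is a multiple of $u$. Then $A^*h=u$ would make $u$ an eigenvector of $A^*$. Hence $f=u+\gamma u'$, where $\gamma>0$ and $u'$ is a unit vector orthogonal to $u$.

Let $v=(u+\ii u')/\sqrt2$ and $Y=uf^*-vv^*$. The nonzero eigenvalues of $Y$ are those of
\[
\begin{bmatrix}1&f^*v\\-v^*u&-1\end{bmatrix},
\]
namely $\pm\zeta$ with $\zeta^2=1-(f^*v)(v^*u)=(1-\ii\gamma)/2$. Since $\zeta$ is not real, $-\ii Y$ has an eigenvalue with negative real part.

For $\varepsilon>0$ define the nonsingular skew-Hermitian matrices
\[
S_1=S_0+\ii\varepsilon\beta_1uu^*,\qquad
S_2=\cdots=S_m=\ii\sqrt\varepsilon\,(I-vv^*)-\ii\varepsilon(1-\beta_1)vv^* ,
\]
and put $Z_\varepsilon=\sum_k\beta_kS_k^{-1}(A-S_k)^{-1}A$. As $\varepsilon\to0$,
\[
\varepsilon\beta_1S_1^{-1}\to-\ii uu^*,\qquad \varepsilon(1-\beta_1)S_2^{-1}\to\ii vv^*,\qquad S_1\to S_0,\qquad S_2\to0 .
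\]
Therefore $\varepsilon Z_\varepsilon\to-\ii Y$. Fix $\varepsilon$ so small that $Z_\varepsilon$ has an eigenvalue with negative real part. For a common parameter $\alpha$,
\[
\frac{I-\mathcal M}{2\alpha}=\sum_k\beta_k(\alpha I+S_k)^{-1}(\alpha I+P_k)^{-1}A\longrightarrow Z_\varepsilon\qquad(\alpha\to0).
\]
So for small $\alpha>0$ the matrix $I-\mathcal M$ has an eigenvalue $\mu$ with $\re\mu<0$, and $|1-\omega\mu|>1$ for every $\omega>0$.
\end{proof}

As in Theorem \ref{weights}, a change of weights restores convergence.

\begin{theorem}\label{pssweights}
Let $A$ be positive definite, let the $S_k$ be skew-Hermitian, and let $\alpha_k,\beta_k>0$. Put $Q_k=\beta_k(\alpha_k^2I-S_k^2)$, $Q=\sum_kQ_k$ and $E_k=Q^{-1}Q_k$. Then Algorithm \ref{alg2} converges, and $\rho(\mathcal M)\le\max_k\|V_k\|<1$.
\end{theorem}

\begin{proof}
We have $Q_k=\beta_k(\alpha_kI+S_k)^*(\alpha_kI+S_k)\succ0$. By \eqref{ls} and \eqref{pssnorm},
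\[
(\mathcal Mx)^*Q(\mathcal Mx)\le\sum_k(T_kx)^*Q_k(T_kx)\le\max_k\|V_k\|^2\,x^*Qx .\qedhere
\]
\end{proof}

\section{Conclusions}
Averaging $P$-regular splittings with Hermitian $N_k$ can destroy convergence when $A$ is not Hermitian. For scalar weights we have found exactly when this can happen, in terms of bounds on $N_k$ relative to $H$ and of the numbers $\kappa_j$. Either $N_k\preceq7.66\,H$ or $\kappa_1\kappa_n\ge-1/2$ rules it out. Parallel PSS with scalar weights admits divergent choices for every $A$ that is not a multiple of $I$, and both methods can be repaired by matrix weights. We have not determined the exact criterion for an individual real matrix when only real splittings are admitted.

\end{document}
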